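# MINIMAX ESTIMATION OF CENTRAL MEAN DEVIATION SUBSPACES FOR ULTRA-HIGH-DIMENSIONAL DATA WITH MANY CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the estimation of the subspace spanned by the mean changes of a high-dimensional sequence. For sub-Gaussian errors with unknown and possibly time-varying covariance, we obtain the minimax risk under the largest principal angle, up to absolute constants multiplying the risk and the signal strength. The dimension, sparsity, rank, number of changes and minimal segment length may all vary with the sample size. The lower bounds require the sparsity and the number of changes to be at least twice the rank. Two different rates arise. The faster one holds for independent errors when every segment has at least two observations, and the slower one holds when either requirement is dropped. The optimal estimator uses known bounds on the model parameters and in general involves a combinatorial search. For independent errors and segments of length proportional to the sample size, a polynomial-time estimator attains the optimal sparse rate with only finite variances.

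*Key words and phrases:* Change points; Dimension reduction; Minimax rate; Moment deviation subspace; Sparsity.

## 1. Introduction

The problem considered here arises when dimension reduction precedes change point analysis. Many procedures exist for high-dimensional mean changes. Cho and Fryzlewicz [2015] thresholded coordinatewise CUSUM statistics; Wang and Samworth [2018] estimated a sparse direction of change; Enikeeva and Harchaoui [2019] and Liu et al. [2021] derived optimal testing rates.

Zhu et al. [2025] introduced the central mean deviation subspace, the span of all differences between the means. For $n$ independent observations in dimension $p$, with segment lengths proportional to $n$, their Theorem 2.3 estimates a basis at the rate $\sqrt{p/n}+\sqrt p\,\beta_n/n$ under regularity conditions, where $\beta_n$ is a block length. This requires $p=o(n)$, and they left the sparse ultra-high-dimensional case open. Yu et al. [2023] and Yu et al. [2025] obtained root-$n$ rates for kernel and functional versions, again with segment lengths proportional to $n$.

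The closest optimality results come from subspace estimation. Let $L$ be the total signal-to-noise ratio in the weakest direction, $N$ the number of rows or groups, and $a=s\log(ep/s)$ for a subspace supported on $s$ coordinates. For well-conditioned signals, Cai et al. [2021] obtained the rate $\sqrt{a(L+N)}/L$ under white Gaussian noise. Duchi et al. [2022] obtained its dense version under unknown covariances when the observations come in known groups with equal means, and showed that one observation per group does not suffice in general. Yang et al. [2016] denoised low-rank matrices with sparse rows and columns in white noise. These results do not give the subspace risk for piecewise constant means with unknown change points and unknown covariances.

This paper determines that risk. Suppose there are at most $K$ changes, every segment has length at least $\ell$, and $N=\lfloor n/\ell\rfloor$. For sub-Gaussian errors, the two rates are

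$$r_1(L)=\min\Big\{1,\ \sqrt{\frac aL}+\frac{\sqrt{aNe^{-L/K}}}{L}\Big\},\qquad r_2(L)=\min\Big\{1,\ \sqrt{\frac aL}+\frac{K+Ne^{-L/K}}{L}\Big\}.\tag{1.1}$$

The first applies to independent errors with $\ell\ge2$. The second applies when $\ell=1$ or when serial dependence is allowed. Both are sharp up to absolute constants multiplying the risk and $L$, provided that $s$ and $K$ are at least twice the dimension of the subspace. No bound on the condition number of the signal is needed.

In particular, for independent sub-Gaussian errors, $\ell\ge2$ and $L\asymp n$, the error is of order $\sqrt{s\log(ep/s)/n}$ however many changes there are. For segment lengths proportional to $n$, we reach the same rate in polynomial time with finite variances only.

Several ingredients are borrowed. The lag filter below is that of Hao et al. [2021], who built on Müller and Stadtmüller [1999]. Lagged products were used to remove noise by Lam et al. [2011], and order-preserving sample splitting by Zou et al. [2020]. Wavelet thresholding goes back to Donoho and Johnstone [1994], and thresholded power steps appear in Ma [2013] and Yang et al. [2016]. To our knowledge, the rates (1.1), the estimator attaining them and the matching lower bounds are new.

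Subsection 2.1 constructs the estimator and gives the risk bounds, and Subsection 2.2 treats the structural dimension. Section 3 presents two polynomial-time algorithms. Section 4 contains examples, and Section 5 discusses limitations. All proofs are in the Supplementary material at the end.

## 2. Central mean deviation subspace

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write $\|v\|_{(k)}$ for the Euclidean norm of the $k$ entries of $v$ that are largest in absolute value, or of all entries if there are fewer than $k$. A subspace is *$s$-sparse* if all its vectors are supported on a common set of $s$ coordinates.

### 2.1 The subspace identification

Consider

$$X_i=\mu_i+\epsilon_i\in\mathbb R^p,\qquad 1\le i\le n.\tag{2.1}$$

A segment is a maximal interval on which $\mu_i$ is constant. Following Zhu et al. [2025], put

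$$\mathcal S=\mathrm{Span}\{\mu_i-\mu_j:1\le i,j\le n\},\qquad \Delta=\frac2n\sum_{i=1}^n(\mu_i-\bar\mu)(\mu_i-\bar\mu)^\top .$$

The range of $\Delta$ is $\mathcal S$. Let $P$ be the orthogonal projection onto it.

**Definition 2.1.** Let $1\le q\le s\le p$, $\lambda>0$ and $q\le K<N=\lfloor n/\ell\rfloor$. The class $\mathcal M$ consists of the mean sequences such that:

- there are at most $K$ changes, and every segment has length at least $\ell$;
- $\mathcal S$ is $s$-sparse and has dimension $q$;
- the $q$th largest eigenvalue of $\Delta$ is at least $\lambda$.

Only the changes are sparse, so the baseline $\mu_1$ is arbitrary. In this section the errors satisfy

$$E\exp\Big(\sum_iu_i^\top\epsilon_i\Big)\le\exp\Big(\frac{\sigma^2}2\sum_i\|u_i\|^2\Big)\quad\text{for all }u_1,\dots,u_n\in\mathbb R^p.\tag{2.2}$$

This covers independent sub-Gaussian vectors with different covariances. It also covers every centered Gaussian array whose joint covariance has operator norm at most $\sigma^2$. We distinguish two settings.

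- **Setting I:** (2.2) holds, the $\epsilon_i$ are independent, and $\ell\ge2$.
- **Setting II:** (2.2) holds and $\ell\ge1$.

Put $L=n\lambda/\sigma^2$ and $a=s\log(ep/s)$. The loss is $\|\hat P-P\|$, the sine of the largest principal angle. When it is below one, $\{\hat P\mu_i\}$ and $\{\mu_i\}$ have the same change points. Orthonormal bases $\hat B$ and $B$ of the two subspaces satisfy $\min_O\|\hat B-BO\|_F\le\sqrt{2q}\,\|\hat P-P\|$, where $O$ ranges over orthogonal matrices. Thus, for fixed $q$, our bounds also hold in the Frobenius loss of Zhu et al. [2025].

The estimator is built in three steps.

**Averaging step.** Let $\beta=\max\{1,\lfloor(\ell+1)/3\rfloor\}$ and $M=\lfloor n/\beta\rfloor$. Divide the first $M\beta$ observations into $M$ consecutive blocks of length $\beta$. Center the block averages at their mean and multiply them by $\sqrt\beta/\sigma$. These are the rows of an $M\times p$ matrix $Z$.

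**Transformation step.** In Setting I, define $T$ by

$$(Ty)_j=2y_{j+1}-y_{j+2},$$

with indices modulo $M$. Partition the block indices into at most five classes so that $j+1$ and $j+2$ are never in the class of $j$. Greedy coloring does this, since each index has at most four neighbors. In Setting II, let $T$ be the identity and use one class.

On each class, listed in increasing order, take the following Haar basis. Split the list recursively into two consecutive parts whose sizes differ by at most one. Each split gives a unit vector that is constant on each part, vanishes elsewhere and sums to zero. Add the constant unit vector of the class. All these vectors are the rows of an orthogonal matrix $H$. Put

$$Y=HZ,\qquad Y'=HTZ.$$

**Approximation step.** Let $\eta(y)_i=\mathrm{sign}(y_i)(|y_i|-\tau)_+$, where $0\le\tau\le\tau_0=\sqrt{L/K}/12000$. With $C_0=500$, set

$$t=\frac{\tau^2}{8C_0},\qquad D=Ne^{-t},\qquad R=4\sqrt{C_0(L+D)}.$$

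The numerical constants have not been optimized. Define

$$\mathcal B=\big\{b\in\mathbb R^p:\ \|b\|_0\le s,\ \|b\|^2+\|\eta(Yb)\|^2/R^2\le1\big\},$$

$$d(V)=\sup_{b\in\mathcal B}\ \inf_{v\in V}\ \big\|Y'^\top\eta(Yb)-v\big\|_{(2s)}.\tag{2.3}$$

Let $\hat V_j$ minimize $d(V)$ over the $s$-sparse subspaces of dimension $j$. The estimator $\hat P$ is the projection onto $\hat V_q$. The idea is that every vector $Y'^\top\eta(Yb)$ is close to $\mathcal S$, while together these vectors reach far in every direction of $\mathcal S$.

For $x\ge0$, let

$$\rho_x=\begin{cases}\sqrt{(a+x)(L+D)}\,/L&\text{in Setting I, with any }\tau\in[0,\tau_0],\\[2pt] \sqrt{(a+x)/L}+(K+D)/L&\text{in Setting II, with }\tau=\tau_0.\end{cases}$$

**Theorem 2.1.** *Under model (2.1) with means in $\mathcal M$, in either setting and for every $x\ge0$,*

$$\Pr\big(\|\hat P-P\|>C\rho_x\big)\le Ce^{-x}.$$

*With $\tau=\tau_0$, the risk $E\|\hat P-P\|$ is at most $Cr_1(cL)$ in Setting I and at most $Cr_2(cL)$ in Setting II.*

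Let $\mathcal R_1$ and $\mathcal R_2$ be the minimax values of $E\|\hat P-P\|$ in Settings I and II. The supremum runs over $\mathcal M$ and over all error laws allowed by the setting.

**Theorem 2.2.** *Suppose that $s\ge2q$ and $K\ge2q$. Then*

$$c\,r_j(CL)\le\mathcal R_j\le C\,r_j(cL),\qquad j=1,2.$$

*The lower bound for $j=1$ holds even for independent $N(0,\sigma^2I_p)$ errors. When $\ell=1$, the lower bound for $j=2$ holds even for independent errors.*

**Corollary 2.1.** *Suppose that $s\ge2q$ and $K\ge2q$, and put*

$$L_1=a+K\log\Big(1+\frac{\sqrt{aN}}K\Big),\qquad L_2=a+K\log\frac{eN}K.$$

*For $j=1,2$, we have $\mathcal R_j\ge c$ if $L\le cL_j$, and $\mathcal R_j\to0$ if $L/L_j\to\infty$. Moreover, if $L\ge CL_2$, then*

$$\mathcal R_1\asymp\sqrt{a/L},\qquad \mathcal R_2\asymp\sqrt{a/L}+K/L.$$

**Remark 2.1.** The quantity $K\log(eN/K)$ measures the number of possible configurations of the changes. In Setting II it determines when estimation becomes possible, but the logarithm is absent from the risk above that level. The remaining term $K/L$ comes from the unknown covariance. Independence together with segments of length two removes it.

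### 2.2 The structural dimension determination

The criterion (2.3) does not involve $q$, so it can also be used to select $q$. Define

$$\hat q=\min\{0\le j\le s:\ d(\hat V_j)\le L/50\},$$

with $\hat q=s$ if the set is empty.

**Theorem 2.3.** *Under the conditions of Theorem 2.1, if $\rho_x\le c$, then $\Pr(\hat q\ne q)\le Ce^{-x}$. In particular, $\Pr(\hat q=q)\to1$ whenever $\rho_0\to0$.*

## 3. Polynomial-time algorithms for subspace identification

First consider Setting I with $s=p$ and $\tau=0$. Then $\mathcal B$ is an ellipsoid, and $d(V)=\|(I_p-P_V)A\|$, where $P_V$ is the projection onto $V$ and

$$A=Z^\top T^\top Z\,(I_p+Z^\top Z/R^2)^{-1/2}.$$

Hence $\hat V_q$ is spanned by the leading $q$ left singular vectors of $A$. By Theorem 2.1, its risk is at most $C\sqrt{p(L+N)}/L$. This computation does not use $K$. The bound has the order of $r_1$ if $N\lesssim L$, if $N\asymp K$, or if $L\lesssim K$.

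For long segments, sparsity can be exploited in polynomial time and (2.2) can be dropped. We use the median-of-means device; see Lugosi and Mendelson [2019]. Let $G$ be the smallest odd integer not below $\max\{3,\log_2(p/s)\}$.

**Algorithm 1.** *Require:* the data, $q$, $s$ and $\ell\ge8G$.

1. Put $m=\lfloor\ell/8\rfloor$. Divide the data into consecutive windows, each made of four blocks of length $m$. Discard the remainder.
2. In each block $B$, form $G$ disjoint groups of size $\lfloor m/G\rfloor$. Let $\tilde\mu_B$ be the coordinatewise median of the group averages.
3. Let $B_1$ be the first block. Form $h_B$ from $\tilde\mu_B-\tilde\mu_{B_1}$ by keeping its $s$ largest entries in absolute value and setting the rest to zero.
4. In each window, find the adjacent pair $(B,B')$ minimizing $\|h_B-h_{B'}\|$, and keep $h_B$.
5. Stack the retained vectors as the rows of $\hat\Xi$. Return the projection $\tilde P$ onto its leading $q$ right singular vectors.

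**Theorem 3.1.** *Under model (2.1) with means in $\mathcal M$ and $\ell\ge8G$, suppose that the $\epsilon_i$ are independent and centered, and that each coordinate has variance at most $\sigma^2$. Then*

$$E\|\tilde P-P\|_F^2\le C\,N\,\frac{\sigma^2s\log(ep/s)}{n\lambda}.$$

**Remark 3.1.** Suppose that $\ell\asymp n$, as in Zhu et al. [2025], and that $\lambda/\sigma^2$ is bounded below. Then Theorem 3.1 gives

$$\|\tilde P-P\|_F=O_p\big(\sqrt{s\log(ep/s)/n}\big).$$

For $s=p$ this is their best rate. For sparse changes, consistency needs only $s\log(ep/s)=o(n)$. The order is optimal by Theorem 2.2 when $\lambda/\sigma^2$ is constant and $s,K\ge2q$.

## 4. Examples

**Example 1: Ultra-high dimension.** Take $q=1$, $s=2$ and $p=n^{10}$, so that $a\asymp\log n$. Corollary 2.1 gives the following orders for the signal $L$ needed for consistency.

| $K$ | Independent errors, $\ell=2$ | $\ell=1$, or dependent errors with $\ell=2$ |
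|---|---|---|
| $2$ | $\log n$ | $\log n$ |
| $\lfloor n^{1/4}\rfloor$ | $n^{1/4}\log n$ | $n^{1/4}\log n$ |
| $\lfloor n^{3/4}\rfloor$ | $\sqrt{n\log n}$ | $n^{3/4}\log n$ |
| $\lfloor n/4\rfloor$ | $\sqrt{n\log n}$ | $n$ |

The general sparse subspace rate $\sqrt{a(L+N)}/L$ requires $L\gg\sqrt{n\log n}$ in every row. The first two rows show the gain from the change structure. In the last two rows, under independence and $\ell=2$, the subspace can be estimated although the signal per change, $L/K$, tends to zero.

**Example 2: Dense changes.** Let $s=p=o(n)$, let $\lambda/\sigma^2$ be constant, and let $p,K\ge2q$. In Setting I the minimax rate is $\sqrt{p/n}$ for every $K$, even if the mean changes at every second observation. In Setting II this rate is attainable if and only if $K=O(\sqrt{np})$.

## 5. Conclusion

We have found the minimax risk for the central mean deviation subspace under sub-Gaussian errors, in the sense of Theorem 2.2. The result covers ultra-high dimension, short segments and a growing number of changes.

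Some limitations remain. The estimator in Section 2 uses the bounds $s,K,\ell,\lambda,\sigma$, and we give polynomial-time algorithms only for the cases in Section 3. The results concern the subspace and its dimension, not the matrix $\Delta$ itself or clustering without a time order. Under finite variances, our bound is shown to be optimal only when $n/\ell$ is bounded.

## Supplementary material

Dividing the data by $\sigma$, we assume $\sigma=1$ throughout. Write $Y=\Theta+W$ and $Y'=\Theta'+W'$, where $\Theta=EY$ and $\Theta'=EY'$. Put $a_x=a+x$. We use repeatedly that $q\le s\le a$ and $M\le8N$. The last inequality holds because $\beta\ge\ell/4$.

### S1. Two lemmas

**Lemma S1.** *The rows of $\Theta$ and $\Theta'$ lie in $\mathcal S$, and $\|\Theta b\|^2\ge L\|b\|^2/6$ for $b\in\mathcal S$. For every $b\in\mathbb R^p$ and $\Theta^*\in\{\Theta,\Theta'\}$,*

$$\|\Theta^*b\|\le3\|\Theta b\|,\qquad\langle\Theta^*b,\Theta b\rangle\ge\|\Theta b\|^2,\qquad\|\Theta^*b\|_1\le600\sqrt K\,\|\Theta b\|.\tag{S.1}$$

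*Proof.* Each row is a linear combination of the $\mu_i$ whose coefficients sum to zero, so it lies in $\mathcal S$.

Let $f_i=b^\top\mu_i$ and $y=(EZ)b$. A segment of length $n_k\ge\ell\ge3\beta-3$ has at least $n_k-2(\beta-1)\ge n_k/3$ observations in blocks that it contains entirely. Let $f_0$ be the mean of the block averages of $f$. Then

$$\|\Theta b\|^2=\|y\|^2\ge\frac13\sum_i(f_i-f_0)^2\ge\frac n6\,b^\top\Delta b,$$

which proves the lower bound on $\mathcal S$.

The first inequality in (S.1) follows from $\|T\|\le3$. The second needs proof only for $\Theta'$ in Setting I. There, with cyclic indices,

$$\langle y,Ty\rangle-\|y\|^2=\sum_{j=1}^M(y_j-y_{j-1})(y_{j+1}-y_j).$$

Three consecutive blocks cover $3\beta\le\ell+1$ observations, so they contain at most one change. Their averages are therefore monotone, and the terms with $1<j<M$ are nonnegative. Since $2\beta\le3\beta-1\le\ell$, we have $y_1=y_2$ and $y_{M-1}=y_M$. The other two terms thus vanish.

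The third inequality is a Bernstein-type inequality familiar from nonlinear approximation [DeVore, 1998], which we verify directly. Let $A$ be an interval of the ordered list forming one class. The Haar vector obtained by splitting $J$ has entries at most $\sqrt{2/|J|}$ in absolute value. Its inner product with $1_A$ is therefore at most $\sqrt2\min(|A|,|J|)/\sqrt{|J|}$ in absolute value, and it vanishes unless $J$ straddles an end of $A$. The sets $J$ straddling a given end are nested, with successive size ratios at most $2/3$. Summing the geometric series and adding the constant vector gives

$$\|H1_A\|_1\le\Big(\frac{4\sqrt2}{1-\sqrt{2/3}}+1\Big)\sqrt{|A|}\le32\sqrt{|A|}.$$

The vector $y$ has at most $2K+1$ cyclic changes. Hence $y$ and $Ty$ each have at most $4K+3\le7K$ constant runs in each class, and at most $35K$ over all classes. By the Cauchy–Schwarz inequality, $\|Hy\|_1$ and $\|HTy\|_1$ are at most $3\cdot32\sqrt{35K}\,\|y\|\le600\sqrt K\|y\|$. ∎

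Averaging with centering is a linear map of norm at most one. Thus (2.2) gives $E e^{\langle U,W\rangle}\le e^{\|U\|_F^2/2}$ for every matrix $U$, and the same holds for $W'/3$. We use two standard consequences, which also hold for row submatrices.

**(F1)** For fixed orthogonal projections $Q_1,Q_2$ of ranks $d_1,d_2$, with probability at least $1-e^{-y}$,

$$\|Q_1WQ_2\|^2\le18(d_1+d_2)+8y.$$

This follows from $1/4$-nets of the two unit spheres.

**(F2)** Let $\Gamma\ni0$ lie in the ball of radius $3$ of a Euclidean space of dimension at most $s$. Let $\phi:\Gamma\to\mathbb R^M$ be nonrandom and $\Lambda$-Lipschitz, with $\phi(0)=0$. With probability at least $1-2e^{-y}$,

$$\sup_{z\in\Gamma}\|W^\top\phi(z)\|_{(2s)}\le C\Lambda\sqrt{a+y}.$$

To see this, fix a support $S$ with $|S|\le2s$ and let $v$ range over the unit ball on $S$. The process $\langle Wv,\phi(z)\rangle$ has sub-Gaussian increments of scale $C\Lambda(\|z-z'\|+\|v-v'\|)$ on a bounded set of dimension at most $3s$. Dudley's tail bound [Vershynin, 2018, Theorem 8.1.6] bounds its supremum by $C\Lambda\sqrt{s+y}$ with probability at least $1-2e^{-y}$. Now take a union bound over the at most $e^{2a}$ supports.

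Write $W_{A,S}$ for the submatrix with rows $A$ and columns $S$. Define

$$J(z)=\{i:|z_i|>\tau/2\},\qquad U(b)=J(\Theta b)\cup J(Wb).$$

Both $\eta(Yb)$ and $\eta(\Theta b)$ are supported on $U(b)$. Since $\tau^2/4=2C_0t$, we have

$$t|J(z)|\le\|z\|^2/(2C_0).\tag{S.2}$$

**Lemma S2.** *With probability at least $1-e^{-x}$,*

$$\|W_{A,S}\|^2\le C_0(t|A|+D+a_x)\quad\text{for all }A\text{ and all }|S|\le2s.\tag{S.3}$$

*On this event, every $b$ with $\|b\|_0\le s$ and $\|b\|\le1$ satisfies*

$$t|J(Wb)|\le D+a_x.\tag{S.4}$$

*Proof.* Apply (F1) with $y=t|A|+8D+2a+x$. The failure probabilities sum to at most $e^{-x-8D}(1+e^{-t})^M\le e^{-x}$.

We also have $|A|\le t|A|+8eD$. This is clear for $t\ge1$, and for $t<1$ it follows from $M\le8N\le8eD$. Substituting it in (F1) gives (S.3) with $C_0=500$.

For $A=J(Wb)$, (S.2) applied to $(Wb)_A$ and (S.3) give $2C_0t|A|\le C_0(t|A|+D+a_x)$. This is (S.4). ∎

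### S2. Proofs of Theorems 2.1 and 2.3

The loss is at most one, so we may assume that $\rho_x$ is below a small absolute constant. Then $a_x\le cL$ with $c$ as small as needed. Put $\gamma=\sqrt L/5$.

Let $Q$ project onto the sum of the column spaces of $\Theta$ and $\Theta'$. Its rank is at most $2q$. By (F1) and a union bound over supports, with probability at least $1-e^{-x}$,

$$\|QWb\|\le C\sqrt{a_x}\le\gamma/12\quad\text{whenever }\|b\|_0\le s,\ \|b\|\le1.\tag{S.5}$$

We work on the events (S.3) and (S.5). Define

$$\xi_b=\Theta'^\top\eta(Yb)\in\mathcal S,\qquad \nu=\sup_{b\in\mathcal B}\|W'^\top\eta(Yb)\|_{(2s)}.$$

**Step 1: The vectors $\xi_b$ reach every direction of $\mathcal S$.** Let $\|b\|_0\le s$ and $\|b\|\le1$. Thresholding moves each entry by at most $\tau$, and $600\sqrt K\,\tau\le\gamma/4$. Hence (S.1) and (S.5) give, for $\Theta^*\in\{\Theta,\Theta'\}$,

$$\langle\Theta^*b,\eta(Yb)\rangle\ge\|\Theta b\|^2-\|\Theta^*b\|\,\|QWb\|-\tau\|\Theta^*b\|_1\ge\|\Theta b\|\big(\|\Theta b\|-\gamma/2\big).\tag{S.6}$$

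For $b\in\mathcal B$, taking $\Theta^*=\Theta$ yields $\|\Theta b\|\le R+\gamma/2\le2R$. Therefore

$$\mathcal B\subset\mathcal B_0:=\{b:\|b\|_0\le s,\ \|b\|\le1,\ \|\Theta b\|\le2R\},$$

and the set $\mathcal B_0$ is nonrandom.

Let $u\in\mathcal S$ be a unit vector, and take $b=\gamma u/\|\Theta u\|$. Lemma S1 gives $\|\Theta u\|\ge2\gamma$, so $\|b\|\le1/2$ and $\|\Theta b\|=\gamma$. By (S.2)–(S.4),

$$\|\eta(Yb)\|\le\gamma+\|(Wb)_{U(b)}\|\le\gamma+\sqrt{\gamma^2/2+2C_0(D+a_x)}\le R/2.$$

Thus $b\in\mathcal B$. Applying (S.6) with $\Theta^*=\Theta'$,

$$\langle u,\xi_b\rangle=\frac{\|\Theta u\|}{\gamma}\langle\Theta'b,\eta(Yb)\rangle\ge\gamma^2=L/25.\tag{S.7}$$

**Step 2: Reduction to a bound on $\nu$.** Let $V$ be an $s$-sparse subspace. For $v\in V$, the vector $\xi_b-v$ has at most $2s$ nonzero entries. The Euclidean distance from $\xi_b$ to $V$ is therefore at most $\nu+d(V)$ for each $b\in\mathcal B$.

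Let $w\perp V$ be a unit vector with $Pw\ne0$. Choose $b$ as in (S.7) for $u=Pw/\|Pw\|$. Then

$$\frac L{25}\|Pw\|\le\langle Pw,\xi_b\rangle=\langle w,\xi_b\rangle\le\nu+d(V).\tag{S.8}$$

Also $d(\hat V_q)\le d(\mathcal S)\le\nu$. Projections of equal rank satisfy $\|\hat P-P\|=\|P(I_p-\hat P)\|$, so (S.8) gives

$$\|\hat P-P\|\le50\nu/L.$$

If $\dim V<q$, we can choose $w\in\mathcal S$, and (S.8) gives $d(V)\ge L/25-\nu$. Hence $\hat q=q$ whenever $\nu<L/50$.

It remains to prove that $\nu\le CL\rho_x$, outside a further event of probability at most $Ce^{-x}$.

**Step 3: Setting I.** For $b\in\mathcal B_0$, (S.2) and (S.4) give $t|U(b)|\le3R^2/C_0$. Let $b,b'\in\mathcal B_0$ be supported on a common set of $s$ coordinates. Soft thresholding is a coordinatewise contraction. Applying (S.3) to the rows $U(b)\cup U(b')$, we obtain

$$\|\eta(Yb)-\eta(Yb')\|\le\|\Theta(b-b')\|+3R\|b-b'\|\le4R\,|b-b'|_*,\tag{S.9}$$

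where $|b|_*^2=\|b\|^2+\|\Theta b\|^2/R^2$. This is a Euclidean norm, and it is at most $\sqrt5$ on $\mathcal B_0$.

Fix a class, and let $F$ index its nonconstant Haar vectors. These vectors sum to zero and $T$ preserves constants, so the centering cancels in both $Y_F$ and $W'_F$. Thus $Y_F$ depends only on blocks in the class, while $W'_F$ depends only on blocks outside it. The two matrices are independent.

Consider the event that $b\mapsto\eta(Y_Fb)$ is $4R$-Lipschitz for $|\cdot|_*$ on the part of $\mathcal B_0$ with any given support of size $s$. This event is determined by $Y_F$, and by (S.9) it contains the event (S.3). Condition on $Y_F$ in this event and apply (F2) to $W'_F/3$ with $y=a+x$. A union bound over the at most $e^a$ supports shows that

$$\sup_{b\in\mathcal B_0}\|W_F'^\top\eta(Y_Fb)\|_{(2s)}\le CR\sqrt{a_x},$$

with conditional probability at least $1-2e^{-x}$.

There are at most five classes, and so at most five remaining rows. By (F1) and a union bound over supports, each such row of $W'$ has $\|\cdot\|_{(2s)}$-norm at most $C\sqrt{a_x}$ with probability at least $1-e^{-x}$. The corresponding entry of $\eta(Yb)$ is at most $R$ in absolute value for $b\in\mathcal B$. Altogether,

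$$\nu\le CR\sqrt{a_x}\le CL\rho_x.$$

**Step 4: Setting II.** Now $W'=W$ and $\tau=\tau_0$. Since $\rho_x$ is small, $D\le L$ and $R\le C\sqrt L$. Let $\mathcal Z$ be the ball of radius $2R$ in the $q$-dimensional column space of $\Theta$. For $b\in\mathcal B_0$, write

$$\eta(Yb)=\eta(z)+\delta,\qquad z=\Theta b\in\mathcal Z.$$

By (F2), with probability at least $1-2e^{-x}$,

$$\sup_{z\in\mathcal Z}\|W^\top\eta(z)\|_{(2s)}\le C\sqrt{La_x}.\tag{S.10}$$

The vector $\delta$ is supported on $U(b)$, and $|\delta_i|\le|(Wb)_i|$. Therefore

$$\|W^\top\delta\|_{(2s)}\le\max_{|S|\le2s}\|W_{U(b),S}\|^2.\tag{S.11}$$

Using (S.3) for all of $U(b)$ would be too crude here. Instead we show that most of these rows come from a small nonrandom family.

Take a $\sqrt q$-net $\mathcal N\subset\mathcal Z$ with

$$\log|\mathcal N|\le q\log(1+4R/\sqrt q)\le C\sqrt{Lq}.$$

If $z_0\in\mathcal N$ is nearest to $z$, then

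$$U(b)\subset J(2z_0)\cup A,\qquad A=J(2(z-z_0))\cup J(Wb).$$

By (S.2) and (S.4), $t|A|\le D+2a_x$. Hence (S.3) gives $\|W_{A,S}\|^2\le C(D+a_x)$.

The sets $J(2z_0)$ are nonrandom and have at most $64R^2/\tau_0^2\le CK$ elements. By (F1) and a union bound, with probability at least $1-e^{-x}$,

$$\max_{z_0\in\mathcal N,\ |S|\le2s}\|W_{J(2z_0),S}\|^2\le C\big(K+a_x+\sqrt{Lq}\big).$$

The squared operator norm is subadditive over sets of rows. Combining these bounds with (S.10) and (S.11), and using $q\le a_x\le L$, gives

$$\nu\le C\big(\sqrt{La_x}+K+D\big)=CL\rho_x.$$

**Step 5: Conclusion.** Steps 2–4 prove both probability bounds. Since $a\ge1$, we have $\rho_x\le\sqrt{1+x}\,\rho_0$. Integrating the tail gives $E\|\hat P-P\|\le C\min(1,\rho_0)$. For $\tau=\tau_0$, the exponent $t$ is a constant multiple of $L/K$, which gives the risk bounds. Taking $x=1/\rho_0$ gives the last assertion of Theorem 2.3. ∎

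### S3. Proofs of Theorem 2.2 and Corollary 2.1

The upper bounds are in Theorem 2.1. All the lower bounds use one family of means.

Divide the time axis into $N$ cells of length $\ell$, and append the remainder to the last cell. Call cells $q,\dots,N-1$ *free*. Put $k=\lceil K/4\rceil$ and $N'=N-q$. Then $k\le K/2\le N'$ and $N'\ge N/2$.

Let $e_1,\dots,e_p$ be the coordinate vectors. Let $v$ be a unit vector supported on at most $s-q+1$ of the coordinates $q,\dots,p$. Assign the means as follows:

- $\sqrt{2L/\ell}\,e_j$ on cell $j<q$;
- $\theta_jv/\sqrt\ell$ on free cell $j$;
- zero on the last cell.

Call $\theta$ *admissible* if $\|\theta\|_0\le k$ and $\|\theta\|^2\ge2L$. In that case there are at most $q-1+2k\le K$ changes, and $\mathcal S=\mathrm{Span}(e_1,\dots,e_{q-1},v)$. Denote its projection by $P_v$. At most $q-1+k\le3N/4$ cells have nonzero mean. By the Cauchy–Schwarz inequality,

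$$\sum_i(\mu_i-\bar\mu)(\mu_i-\bar\mu)^\top\succeq\frac14\sum_i\mu_i\mu_i^\top\succeq\frac L2P_v.$$

So the sequence belongs to $\mathcal M$. Also, $\|P_v-P_{v'}\|$ is the sine of the angle between $v$ and $v'$.

**Step 1: Independent standard Gaussian errors.** The normalized sums over the free cells, restricted to coordinates $q,\dots,p$, are sufficient. They are independent with laws $N(\theta_jv,I)$.

Form $k$ disjoint groups of $n_0=\lfloor N'/k\rfloor\ge N/(4k)$ free cells. Independently in each group, choose one cell uniformly and give it $\theta_j=\pm\alpha$ with a uniform sign, where $\alpha^2=2L/k\le8L/K$. Set all other $\theta_j$ to zero. This $\theta$ is always admissible. Let $\mathbb P_v$ be the resulting mixture law.

By convexity, $\mathrm{KL}(\mathbb P_v,\mathbb P_{v'})\le L\|v-v'\|^2$. For a second bound, note that the likelihood ratio of one group against pure noise is

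$$\Lambda_v=\frac1{n_0}\sum_{j=1}^{n_0}e^{-\alpha^2/2}\cosh(\alpha v^\top x_j)\ge e^{-\alpha^2/2}.$$

Under pure noise the summands are independent with mean one. The $\chi^2$ divergence for one group is therefore

$$E_0\frac{(\Lambda_v-\Lambda_{v'})^2}{\Lambda_{v'}}\le\frac{2e^{\alpha^2/2}}{n_0}\big\{\cosh\alpha^2-\cosh(\alpha^2v^\top v')\big\}\le\frac{\alpha^4e^{3\alpha^2/2}}{n_0}\|v-v'\|^2.$$

The Kullback–Leibler divergence is at most the $\chi^2$ divergence and adds over groups. Hence

$$\mathrm{KL}(\mathbb P_v,\mathbb P_{v'})\le\kappa\|v-v'\|^2,\qquad\kappa=\min\{L,\ 16L^2e^{12L/K}/N\}.$$

We now use a sparse packing, as in Vu and Lei [2013]. Put $s'=s-q\ge s/2$. From the coordinates $q+1,\dots,p$, form $s'$ disjoint sets of size $g=\lfloor(p-q)/s'\rfloor$. Choose one signed coordinate vector from each set, add them, and divide by $\sqrt{s'}$.

The Gilbert–Varshamov bound, with alphabet size $2g\ge\max(2,p/s)$ and relative distance $1/4$, gives at least $\max(2,e^{ca})$ such unit vectors $\omega$ at mutual distance at least $1/\sqrt2$. For $\delta\le1/2$, take $v=\sqrt{1-\delta^2}\,e_q+\delta\omega$. The projections $P_v$ are $\delta/2$-separated, and the pairwise divergences are at most $4\kappa\delta^2$.

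Choose $\delta=c\min(1,\sqrt{a/\kappa})$. Fano's inequality, or Le Cam's two-point bound when $a$ is bounded [Tsybakov, 2009, Chapter 2], shows that the minimax risk is at least $c\delta\ge c\,r_1(12L)$.

This proves the bound for $j=1$. The argument is valid for every $\ell\ge1$, so it also gives $\mathcal R_2\ge c\min(1,\sqrt{a/L})$.

**Step 2: The term $K/L$.** On $k$ fixed free cells, let the $\theta_j$ be independent $N(0,\alpha^2)$ with $\alpha^2=200L/k$. Set the others to zero. The Chernoff bound gives

$$\Pr(\theta\text{ is not admissible})=\Pr(\chi_k^2<k/100)\le(e/100)^{k/2}<1/4.$$

Choose unit vectors $v,v'\in\mathrm{Span}(e_q,e_{q+1})$ whose angle has sine $\delta=\min(1,\alpha^{-2})$. Decompose

$$\alpha^2(v'v'^\top-vv^\top)=\Sigma_+-\Sigma_-$$

into positive and negative parts. Both have norm at most one.

Throughout the $j$th chosen cell, let $\epsilon_i=\zeta_j/\sqrt\ell$, and let the errors vanish on the other cells. The $\zeta_j$ are independent of each other and of $\theta$. Their law is $N(0,\Sigma_+)$ under $v$ and $N(0,\Sigma_-)$ under $v'$. Both error laws satisfy (2.2).

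Since $\alpha^2vv^\top+\Sigma_+=\alpha^2v'v'^\top+\Sigma_-$, the data have the same law under the two hypotheses. Under one of them, any given estimator has loss at least $\delta/2$ with probability at least $1/2$. With probability at least $1/4$, this happens while $\theta$ is admissible. Hence

$$\mathcal R_2\ge\delta/8\ge c\min(1,K/L).$$

**Step 3: The exponential term.** Suppose that $L\le c_0K\log(eN/K)$ for a small absolute constant $c_0$. Let all entries of $\theta$ and $\theta'$ be independent, equal to $\pm\alpha$ with probability $k/(2N')$ each and zero otherwise, where $\alpha^2=4L/k$.

Since $N'/k\ge N/K$, we have $\alpha^2\le16c_0\log(eN'/k)$. Thus $E\exp\{\theta_j^2/(16c_0)\}\le1+e$. For small $c_0$, the symmetric variable $\theta_j$ therefore satisfies $Ee^{u\theta_j}\le e^{u^2/2}$ for all $u$.

The vector $\theta$ is admissible if its number of nonzero entries lies in $[k/2,k]$. This number is binomial with mean, median and mode $k$. For $k\ge8$, the event has probability at least $1/2-e^{-k/8}$. For $k<8$, the variance is bounded, so the mode has probability bounded below. In both cases the probability is at least an absolute constant $c_1>0$.

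Let the observations in free cell $j$ equal $(\theta_je_q+\theta'_je_{q+1})/\sqrt\ell$, and let the other cells be noiseless. These data can be read in two ways. Either the signal is $\theta$ with $v=e_q$ and the noise comes from $\theta'$, or the signal is $\theta'$ with $v=e_{q+1}$ and the noise comes from $\theta$. Both error laws satisfy (2.2).

Both vectors are admissible with probability at least $c_1^2$, and the two losses always sum to at least one. Hence $\mathcal R_2\ge c_1^2/2$.

If instead $L>c_0K\log(eN/K)$, then $Ne^{-L/(c_0K)}\le K$, and Step 2 already accounts for the exponential term. Steps 1–3 together give $\mathcal R_2\ge c\,r_2(CL)$. When $\ell=1$, the errors in all three constructions are independent. ∎

**Proof of Corollary 2.1.** Put $u=L/K$ and $A=\sqrt{aN}/K$. The second term of $r_1(L)$ is $A/(ue^{u/2})$, and

$$e^{u/2}-1\le ue^{u/2}\le e^u-1.$$

This term is thus at least one if $u\le\log(1+A)$. It is at most $1/m$ if $u\ge2m\log(1+A)$ with $m\ge1$.

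For $r_2$, if $u\le\frac12\log(eN/K)$, then $ue^u\le e^{2u-1}\le N/K$, so $r_2(L)=1$. If $u\ge\log(eN/K)$, then $Ne^{-u}\le K\le L$.

Both rates equal one when $L\le a$. Applying these observations at $cL$ and $CL$ in Theorem 2.2 proves all the assertions. ∎

### S4. Proof of Theorem 3.1

Call a block *pure* if it lies in one segment, and denote its mean by $\mu_B$. The first block is pure.

Let $g=\lfloor m/G\rfloor\ge m/(2G)$ and $y_0=16/g$. Let $\zeta$ be a coordinate of $\tilde\mu_B-\mu_B$ for a pure block. If $\zeta^2>y$, then more than half of the independent group averages deviate by more than $\sqrt y$. Chebyshev's inequality gives, for $y\ge y_0$,

$$\Pr(\zeta^2>y)\le2^G(gy)^{-G/2}=2^{-G}(y_0/y)^{G/2}.$$

Since $G\ge3$, integration yields $E(\zeta^2-y_0)_+\le2^{1-G}y_0$. As $2^G\ge p/s$,

$$E\|\tilde\mu_B-\mu_B\|_{(2s)}^2\le2sy_0+2^{1-G}py_0\le4sy_0\le Ca/m.$$

If $v$ is $s$-sparse and $h$ keeps the $s$ largest entries of $v+w$, then $\|h-v\|\le2\|w\|_{(2s)}$. Indeed, on the union of the two supports, $h$ is at least as close to $v+w$ as $v$ is. Consequently, every pure block satisfies

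$$E\|h_B-(\mu_B-\mu_1)\|^2\le Ca/m.\tag{S.12}$$

A window contains at most one change. Some adjacent pair of its blocks therefore lies in one segment, and every adjacent pair contains a pure block. Let $\varepsilon$ be the largest of the errors $\|h_B-(\mu_B-\mu_1)\|$ over the pure blocks of the window. The selected pair is at distance at most $2\varepsilon$. So the retained vector is within $3\varepsilon$ of $\mu_B-\mu_1$ for some pure block $B$ of that window.

Stack these targets as the rows of $\Xi$. The rows lie in $\mathcal S$, and (S.12) gives

$$E\|\hat\Xi-\Xi\|_F^2\le Cna/m^2.$$

A segment of length $n_k\ge8m$ contains at least $\lfloor n_k/(4m)\rfloor-1\ge n_k/(12m)$ whole windows. Hence, whichever targets were selected,

$$\Xi^\top\Xi\succeq\frac1{12m}\sum_i(\mu_i-\mu_1)(\mu_i-\mu_1)^\top\succeq\frac L{24m}P.$$

Since $\Xi$ has rank $q$, the Eckart–Young theorem gives $\|\hat\Xi(I_p-\tilde P)\|_F\le\|\hat\Xi-\Xi\|_F$. It follows that $\|\Xi(I_p-\tilde P)\|_F\le2\|\hat\Xi-\Xi\|_F$. Therefore

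$$E\|\tilde P-P\|_F^2=2E\|P(I_p-\tilde P)\|_F^2\le\frac{192m}L\,E\|\hat\Xi-\Xi\|_F^2\le C\frac{na}{mL}.$$

The result follows from $m\ge\ell/16$ and $n/\ell\le2N$. ∎
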